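\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Plat}{\Psi_{\mathrm{lat}}}
\newcommand{\Pcut}{\Psi_{\mathrm{cut}}}
\newcommand{\Pgen}{\Psi_{\mathrm{gen}}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\logdet}{logdet}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Near-optimal Bayesian experimental design for high-frequency Helmholtz problems with cycle skipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

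\begin{abstract}
We study sensor placement for the Helmholtz equation when the prior uncertainty in the travel times spans many periods. In this situation, known as cycle skipping, a design that maximizes the Laplace approximation of the expected information gain (EIG) can collect an arbitrarily small fraction of the attainable information. For smooth media of weak contrast with a Gaussian prior, we prove three results about the true EIG at high frequency. (1) At prescribed frequencies, the EIG equals a minimum of log-determinants over integer combinations of the phases, up to a universal constant per sensor. (2) At a single frequency, no polynomial-time algorithm approximates the optimal design within any constant factor, under the learning with errors assumption. (3) If the frequency of each sensor is drawn at random from a band, the EIG agrees with an explicit submodular function, both up to a constant per sensor and up to a constant factor. No choice of frequencies exceeds this function. A polynomial-time greedy algorithm therefore attains a constant fraction of the best EIG over all locations and frequencies, and the fraction $1-1/e$ up to a constant per sensor. The constants in (3) depend only on the relative bandwidth. The algorithm uses the same offline matrix as the Laplace approximation and never searches for a posterior mode.
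\end{abstract}

\section{Introduction}

Seismic, acoustic and optical imaging infer a medium from waves recorded by a limited number of sensors. Bayesian optimal experimental design (OED) chooses these sensors to maximize the expected information gain (EIG), which is the mutual information between the medium and the data. Direct evaluation of the EIG is rarely affordable for models governed by partial differential equations (PDEs). Wu, Chen and Ghattas \cite{WCG} proposed a scalable alternative. They replace the posterior by a Laplace approximation, compute the Gauss--Newton Hessian in data space offline, and select sensors online by maximizing a log-determinant. The first open problem in their conclusion is to treat models for which the Laplace approximation fails, and their example is the Helmholtz equation.

The obstacle is cycle skipping \cite{VO}. A time-harmonic measurement determines a travel time only modulo the period, so many well-separated media fit the same data. The Hessian measures the width of one posterior mode and does not count the modes. The number of modes can be exponential in the number of sensors. It also depends on the design, since one sensor may resolve the ambiguity left by another. Two questions follow. What replaces the log-determinant? Can that quantity be optimized efficiently?

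\textbf{Related Work.} We refer to \cite{HJM} for a survey of nonlinear OED. A Gaussian approximation of the posterior is used for Helmholtz problems in \cite{CASG}. The method of \cite{Long} combines Laplace approximations at several modes, which must first be found. Distribution-free lower bounds on mutual information need a number of samples that is exponential in the value certified \cite{MS}. Computable bounds on the nonlinear EIG have been derived from functional inequalities \cite{LBM,DVZ} and from approximation error models \cite{MAKN}. The greedy guarantee of \cite{NWF} applies to the true EIG, but it presupposes that the EIG can be evaluated. We know of no earlier polynomial-time method with a constant approximation ratio under cycle skipping.

Our tools come from other fields. Lattices describe phase ambiguities in satellite positioning \cite{Teunissen}, in wavelength selection for ranging \cite{AMSP}, and in modulo source coding \cite{OE}. Our lattice formula rests on the work of Regev and Stephens-Davidowitz \cite{RSD} and on the solution of the slicing problem \cite{KL}; see \cite{Dadush} for a related description of the covering radius. Our use of random frequencies is a form of random binning \cite{SW}. Minima over cuts and constant-gap estimates are familiar from relay networks \cite{SSSK,ADT}, and the removal of arithmetic exceptions by generic gains appears in \cite{NM}. The hardness proof uses the lossy matrices of \cite{GKPV}. Hardness of inference, as opposed to design, for periodic models is shown in \cite{SZB}.

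\textbf{Contributions.} Let $L(S)$ be the Laplace log-determinant of a set $S$ of $r$ sensors, and let $a_j$ be the ratio of wave amplitude to noise at sensor $j$. Our main result, Theorem \ref{thm:cut}, concerns the criterion
\begin{equation}\label{eq:cut}
\Pcut(S)=\min_{T\subset S}\Big\{L(S\setminus T)+\sum_{j\in T}c_j\Big\},\qquad c_j=\tfrac12\log(1+4a_j^2).
\end{equation}
In the high-frequency model, it bounds the true EIG from above for all frequencies. Independent random frequencies attain it up to $O(r)$, and also up to a constant factor, for every prior covariance and all noise levels. The criterion is submodular and computable in polynomial time, which gives a near-optimal joint choice of locations and frequencies (Theorem \ref{thm:design}).

We also show why the frequencies should be part of the design. When they are prescribed, the subsets in \eqref{eq:cut} must be replaced by sublattices (Theorem \ref{thm:lattice}). At a single frequency, a constant approximation ratio would break the learning with errors assumption (Theorem \ref{thm:hard}). Theorem \ref{thm:helm} transfers these results to the Helmholtz equation in the straight-ray regime, with an explicit error.

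Paper overview. Section \ref{sec:background} formulates the problem and reduces it to a model for the phases. Section \ref{sec:fixed} treats prescribed frequencies. Section \ref{sec:random} treats random frequencies and gives the algorithm. Section \ref{sec:examples} contains examples, and Section \ref{sec:conclusion} states the limitations.

\section{Bayesian optimal experimental design for waves}
\label{sec:background}

In this section we define the inverse problem, collect the information inequalities that we need, and justify the high-frequency model. Logarithms are natural, and we identify $\mathbb{C}$ with $\bR^2$.

\subsection{Bayesian inverse problem}

Let $B_R\subset\bR^3$ be the ball of radius $R$ about the origin. The parameter $m$ is a real Gaussian random field supported in $B_1$. Let $\kappa$ be the largest available wave number, and let the squared refractive index be $1+2m/\kappa$. With this scaling, line integrals of $m$ are phases at wave number $\kappa$.

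There are $d$ candidate sensors. Candidate $j$ has an incident direction $\eta_j$ with $|\eta_j|=1$, a location $x_j\in B_2$, and an amplitude $a_j>0$. A candidate may be listed more than once. It is operated at a relative frequency $\omega_j\in[\frac12,1]$, and the corresponding field solves
\begin{equation}\label{eq:helm}
\Delta u_j+k_j^2(1+2m/\kappa)u_j=0\ \text{ in }\bR^3,\qquad u_j-e^{ik_j\eta_j\cdot x}\text{ outgoing},\qquad k_j=\omega_j\kappa .
\end{equation}
The sensor records
\begin{equation}\label{eq:data}
y_j=a_j\,\Pi(u_j(x_j))+z_j,
\end{equation}
where the $z_j$ are independent standard Gaussian vectors in $\bR^2$. The map $\Pi$ is the projection onto the disk of radius $2$. It models the finite range of a receiver, and we use it only to control rare resonant media in the tail of the prior.

The high-frequency model of \eqref{eq:data} is the \emph{phase model}
\begin{equation}\label{eq:phase}
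y_j=a_je^{i\omega_j\tau_j}+z_j,\qquad \tau_j=\int_{-\infty}^0m(x_j+t\eta_j)\,dt .
\end{equation}
The vector $\tau\in\bR^d$ is Gaussian, and we denote its covariance by $\Sigma$. Cycle skipping arises when $\Sigma_{jj}\gg1$.

\subsection{Expected information gain}

For a square-integrable random vector $V$, let $\cI(V)=I(V;V+\xi)$, where $I$ is mutual information and $\xi$ is an independent standard Gaussian vector. For a random variable $Z$ with $(V,Z)$ independent of $\xi$, put $\cI(V\mid Z)=I(V;V+\xi\mid Z)$. The EIG of a sensor set $S$ in the phase model is
\[
\Psi(S,\omega)=I(m;y_S)=\cI\big((a_je^{i\omega_j\tau_j})_{j\in S}\big).
\]
We write $\Psi_\kappa(S,\omega)$ for the EIG of the Helmholtz data \eqref{eq:data}.

The following facts are known or elementary. Part (c) is from \cite{AL} and part (d) is from \cite{HO}. We include the short proofs.

\begin{prop}\label{prop:info}
\begin{itemize}
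\item[(a)] $\cI((V_1,V_2))\le\cI(V_1)+\cI(V_2)$ and $\cI(V\mid Z)\le\cI(V)\le\cI(V\mid Z)+I(V;Z)$. Moreover $\cI(V)\le\frac12\logdet(\mathbf I+\Cov V)\le\frac12\E|V|^2$, with equality in the first bound for Gaussian $V$.
\item[(b)] $\cI(V_1+V_2)^{1/2}\le\cI(V_1)^{1/2}+\cI(V_2)^{1/2}$.
\item[(c)] If $F$ is $1$-Lipschitz, then $\cI(F(V))\le\cI(V)$.
\item[(d)] If $V'$ is an independent copy of $V$, then
\[
\cI(V)\ge-\E_V\log\E_{V'}e^{-|V-V'|^2/8}\ge-\log\E e^{-|V-V'|^2/8}.
\]
\item[(e)] $\cI(a_je^{i\theta})\le c_j$ for every real random variable $\theta$, with $c_j$ as in \eqref{eq:cut}.
\end{itemize}
\end{prop}

\begin{proof}
Part (a) follows from the chain rule and the maximum entropy property of Gaussians. For (b) and (c) we use the identity of \cite{GSV}: the derivative of $\cI(\sqrt t\,V)$ is half the mean square error of the posterior mean of $V$. In particular, $\cI(\sqrt t\,V)$ is concave in $t$.

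(b) Split the noise into independent parts of variances $p$ and $1-p$. Data processing, (a) and concavity give
\[
\cI(V_1+V_2)\le\cI(V_1/\sqrt p)+\cI(V_2/\sqrt{1-p})\le\frac{\cI(V_1)}p+\frac{\cI(V_2)}{1-p}.
\]
Minimize over $p\in(0,1)$.

(c) The derivative of $\cI((\sqrt{1-t}\,V,\sqrt t\,F(V)))$ is half the expected total posterior variance of $F(V)$ minus half that of $V$. A variance is half the mean square distance between two independent samples, so the derivative is nonpositive.

(d) Let $Y=V+\xi$ have density $p(y)$ and conditional density $p(y|v)$. Put $s(y)=\E\sqrt{p(y|V)}$ and $k(v)=\int s(y)\sqrt{p(y|v)}\,dy=\E e^{-|v-V'|^2/8}$. Then
\[
\frac{p(Y)}{p(Y|V)\,k(V)}=\frac{s(Y)}{\sqrt{p(Y|V)}\,k(V)}\cdot\frac{p(Y)}{\sqrt{p(Y|V)}\,s(Y)} .
\]
Each factor on the right has mean one, so its logarithm has nonpositive mean. This is the first inequality, and the second is Jensen's.

(e) Add an independent uniform angle to $\theta$, and reduce the sum to $\phi\in[-\pi,\pi)$. Conditioning on the added angle gives $\cI(a_je^{i\theta})\le\cI(a_je^{i\phi})$. Since $\phi$ is uniform, (c) and (a) bound this by $\frac12\log(1+\pi^2a_j^2/3)\le c_j$.
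\end{proof}

\subsection{High-frequency approximation}

We need a nontrapping estimate, which is a special case of the bounds in \cite{GPS}.

\begin{prop}\label{prop:nontrap}
Let $n\in C^1(\bR^3)$ be real, with $n-1$ supported in $B_1$ and $\|n-1\|_\infty+\|\nabla n\|_\infty\le\frac12$. For $k\ge1$ and $f$ supported in $B_1$, the outgoing solution of $\Delta w+k^2nw=-f$ satisfies $\|w\|_{L^2(B_1)}\le Ck^{-1}\|f\|_{L^2}$, where $C$ is universal.
\end{prop}

\begin{thm}\label{thm:helm}
For each $\delta\in(0,\frac12)$ there are $\ell$ and $C$ with the following property. If $\nu^2:=\E(1+\|m\|_{C^\ell})^2\le\kappa^{1-2\delta}$, then for every set $S$ of $r$ sensors and every $\omega\in[\frac12,1]^S$,
\begin{equation}\label{eq:transfer}
\big|\Psi_\kappa(S,\omega)^{1/2}-\Psi(S,\omega)^{1/2}\big|\le\epsilon\sqrt r,\qquad \epsilon=\frac{C\nu^2}{\kappa}\max_ja_j .
\end{equation}
In particular $|\Psi_\kappa-\Psi|\le r\epsilon_\kappa$, where $\epsilon_\kappa=\epsilon^2+2\epsilon\max_j\sqrt{c_j}$.
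\end{thm}

The hypothesis allows phase fluctuations of order $\kappa^{1/2-\delta}$, and hence an unbounded number of skipped cycles. The proof is the classical geometrical optics expansion, with the dependence on $m$ made explicit.

\begin{proof}
Fix a sensor, drop its index, and put $v=\omega m$. The operator in \eqref{eq:helm} is $\mathcal P=\Delta+k^2+2kv$. Let $P=\lceil3/\delta\rceil$, $\ell=2P+7$ and $M=1+\|m\|_{C^\ell}$. The signals in \eqref{eq:data} and \eqref{eq:phase} are bounded by $2a_j$, so we may assume that $\kappa$ is large in terms of $\delta$. Suppose first that $M^2\le k^{1-\delta}$.

Set $\varphi(x)=\int_{-\infty}^0v(x+t\eta)\,dt$, $h_0=1$, and
\[
h_l(x)=\frac i2\int_{-\infty}^0\big(e^{-i\varphi}\Delta(e^{i\varphi}h_{l-1})\big)(x+t\eta)\,dt,\qquad w_l=e^{i\varphi}h_l,\qquad w=\sum_{l=0}^Pk^{-l}w_l .
\]
Then $\eta\cdot\nabla w_l-ivw_l$ equals $0$ for $l=0$ and $\frac i2\Delta w_{l-1}$ for $l\ge1$. Hence
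\[
\mathcal P(e^{ik\eta\cdot x}w)=k^{-P}e^{ik\eta\cdot x}\Delta w_P .
\]
The functions $w_0-1,w_1,\dots,w_P$ are supported in the half-cylinder $B_1+\bR_+\eta$. On $\{\eta\cdot x\le4\}$, induction gives $\|h_l\|_{C^s}\le CM^{2l}$, and so $\|w_l\|_{C^s}\le CM^{2l+s}$, whenever $2l+s\le\ell$.

Let $\chi$ be a smooth function of $\eta\cdot x$ that equals $1$ for $\eta\cdot x\le3$ and $0$ for $\eta\cdot x\ge4$. Put $\tilde u=e^{ik\eta\cdot x}(1+\chi(w-1))$. Since $\chi v=v$,
\[
g:=\mathcal P\tilde u=e^{ik\eta\cdot x}\big(k^{-P}\chi\Delta w_P+f\big),\qquad f=(2ik\,\eta\cdot\nabla\chi+\Delta\chi)(w-1)+2\nabla\chi\cdot\nabla w .
\]
Let $\mathcal R$ be convolution with $e^{ik|x|}/(4\pi|x|)$. We claim that
\begin{equation}\label{eq:residual}
\|\mathcal Rg\|_{L^\infty(B_2)}\le Ck^{-2}.
\end{equation}
The first part of $g$ is supported in $B_5$ and is bounded by $CM^2(M^2/k)^P\le Ck^{-2}$. The function $f$ is supported in $B_5\cap\{\eta\cdot x\ge3\}$, and $\|f\|_{C^6}\le CkM^6$. For $x\in B_2$ and $x'$ in this support, we have $|x-x'|\ge1$ and $\eta\cdot\nabla_{x'}(|x-x'|+\eta\cdot x')\ge1$. Six integrations by parts along $\eta$ bound the contribution of $f$ by $Ck^{-5}M^6\le Ck^{-2}$. This proves \eqref{eq:residual}.

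The error $E=u-\tilde u$ is outgoing, so $E=\mathcal Rg+\mathcal R(2kvE)$. Also $\mathcal P(E-\mathcal Rg)=-2kv\,\mathcal Rg$. Proposition \ref{prop:nontrap} and \eqref{eq:residual} give $\|E\|_{L^2(B_1)}\le CMk^{-2}$. The kernel of $\mathcal R$ is locally square integrable, so the integral equation gives $\|E\|_{L^\infty(B_2)}\le CM^2/k$. On $B_2$ we have $\chi=1$ and $|w-w_0|\le CM^2/k$. Therefore
\begin{equation}\label{eq:wkb}
\big|\Pi(u_j(x_j))-e^{ik_j\eta_j\cdot x_j}e^{i\omega_j\tau_j}\big|\le CM^2/\kappa .
\end{equation}

Moments of a Gaussian norm are comparable, so $\E M^p\le C_p\nu^p$ for all $p$. Markov's inequality with large $p$ shows that $M^2>k^{1-\delta}$ has probability at most $C\kappa^{-2}$. On that event the left side of \eqref{eq:wkb} is at most $3$. Its mean square is thus at most $C\nu^4/\kappa^2$. The known rotations $e^{ik_j\eta_j\cdot x_j}$ do not affect the EIG, and Proposition \ref{prop:info}(a),(b) gives \eqref{eq:transfer}. The last claim follows from $\Psi\le r\max_jc_j$.
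\end{proof}

\subsection{Optimal experimental design for sensors and frequencies}

Given a budget of $r$ sensors, we seek a design that comes close to
\[
\OPT=\max_{|S|=r}\ \sup_{\omega\in[1/2,1]^S}\Psi(S,\omega).
\]
We define $\OPT_\kappa$ in the same way from $\Psi_\kappa$. Let $D=\diag(a_j)$, and define
\begin{equation}\label{eq:laplace}
H=D\Sigma D,\qquad L(S)=\tfrac12\logdet(\mathbf I+H_S),
\end{equation}
where $H_S$ is a principal submatrix. We write $c(T)=\sum_{j\in T}c_j$, and $\one$ for the vector of ones.

At $\omega=\one$, the Gauss--Newton Hessian of \eqref{eq:phase} is the quadratic form $\hat m\mapsto\sum_{j\in S}a_j^2\tau_j(\hat m)^2$ at \emph{every} linearization point. After prior preconditioning, its nonzero eigenvalues are those of $H_S$. Thus $H$ plays the role of the offline matrix $\mathbf H_d$ in \cite{WCG}. The fixed MAP point and prior sample point criteria of that paper coincide here, and both differ from $L(S)$ by a trace term of size at most $r/2$. Their agreement therefore gives no warning of cycle skipping.

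\section{Prescribed frequencies}
\label{sec:fixed}

In this section the frequencies are given. We first determine the EIG, and then show that it is hard to optimize.

\subsection{Expected information gain}

A lattice is \emph{stable} if it has covolume one and all its sublattices have covolume at least one. We need the following results. Part (i) is the canonical filtration; see \cite[Section 2]{RSD}. Part (ii) is proved in \cite[Section 6]{RSD} under the slicing conjecture, which is now a theorem \cite{KL}.

\begin{prop}\label{prop:stable}
(i) Every lattice $\Lambda$ has primitive sublattices $\{0\}=\Lambda_0\subset\dots\subset\Lambda_l=\Lambda$ such that the projection of $\Lambda_i$ orthogonal to $\Lambda_{i-1}$ is a stable lattice scaled by a factor $\alpha_i$, with $\alpha_1<\dots<\alpha_l$.

(ii) A stable lattice of rank $n$ has covering radius at most $C\sqrt n$, where $C$ is universal.
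\end{prop}

\begin{thm}\label{thm:lattice}
Let $|S|=r$ and $a_j\ge1$ for $j\in S$. Put $\theta=(\omega_j\tau_j)_{j\in S}$ and $G=\Cov\theta+D_S^{-2}$, and define
\begin{equation}\label{eq:lat}
\Plat(S,\omega)=\sum_{j\in S}\log a_j+\min_B\ \tfrac12\logdet(BGB^T).
\end{equation}
The minimum is over all $B\in\bZ^{s\times r}$ of rank $s$, with $0\le s\le r$, and the empty determinant is $1$. Then
\[
\Plat(S,\omega)-Cr\le\Psi(S,\omega)\le\Plat(S,\omega)+2r
\]
for a universal constant $C$.
\end{thm}

At $\omega=\one$, the choice $B=\mathbf I$ gives $L(S)$. Other choices test whether some integer combinations of the phases are well determined by the prior while the remaining ones wrap around.

\begin{proof}
\emph{Upper bound.} Let $U=\theta+D_S^{-1}\xi$ modulo $2\pi$, where $\xi$ is a new standard Gaussian vector. Since $|a_je^{i\theta_j}-a_je^{iU_j}|\le|\xi_j|$, Proposition \ref{prop:info}(a) gives $\Psi\le r/2+I(\theta;U)$. Write $\lambda$ for the uniform probability measure on a torus of any dimension. Then
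\[
I(\theta;U)=\sum_{j\in S}\KL(\xi_j/a_j\bmod2\pi\,\|\,\lambda)-\KL(U\|\lambda).
\]
The density of $\xi_j/a_j\bmod2\pi$ with respect to $\lambda$ is at most $\sum_{p\in\bZ}e^{-p^2/(2a_j^2)}\le4a_j$. The $j$th term is therefore at most $\log(4a_j)$.

An integer matrix of full row rank maps $\lambda$ to $\lambda$. Reduction modulo $2\pi$ does not increase differential entropy. Hence
\[
\KL(U\|\lambda)\ge\KL(BU\|\lambda)\ge s\log2\pi-\tfrac12\logdet(2\pi e\,BGB^T)\ge-\tfrac12\logdet(BGB^T).
\]
The upper bound follows because $\frac12+\log4<2$.

\emph{Lower bound.} We have $|\sin(t/2)|\ge|t|/\pi$ for $|t|\le\pi$. By periodicity and Poisson summation,
\[
e^{-\frac{a^2}2\sin^2(t/2)}\le\sum_{n\in\bZ}e^{-a^2(t-2\pi n)^2/(2\pi^2)}=\frac{\sqrt{\pi/2}}{a}\sum_{p\in\bZ}e^{-\pi^2p^2/(2a^2)}e^{ipt}.
\]
We apply Proposition \ref{prop:info}(d), using $|e^{i\theta_j}-e^{i\theta_j'}|^2=4\sin^2((\theta_j-\theta_j')/2)$ and $\theta-\theta'\sim\mathcal N(0,2\Cov\theta)$. Since $\pi^2/2\ge1$, we obtain
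\begin{equation}\label{eq:theta}
e^{-\Psi}\le\frac{(\pi/2)^{r/2}}{\prod_ja_j}\,\vartheta(\Lambda),\qquad \Lambda=G^{1/2}\bZ^r,\qquad \vartheta(\Lambda):=\sum_{x\in\Lambda}e^{-|x|^2}.
\end{equation}

Let $\Lambda'$ be stable, with rank $n$ and covering radius $\mu$. For $x\in\Lambda'$ and $y$ in the Voronoi cell, $|x+y|^2\le2|x|^2+2\mu^2$. Integrating over this cell, which has volume one, gives
\[
\vartheta(\alpha\Lambda')\le e^{\alpha^2\mu^2}\int_{\bR^n}e^{-\alpha^2|y|^2/2}\,dy=e^{\alpha^2\mu^2}(2\pi)^{n/2}\alpha^{-n}.
\]
Proposition \ref{prop:stable}(ii) and monotonicity in $\alpha$ now give $\vartheta(\alpha\Lambda')\le C^n\max\{1,\alpha^{-n}\}$.

By Poisson summation, shifting a lattice does not increase $\vartheta$. So $\vartheta(\Lambda)$ is at most the product of the values of $\vartheta$ on the projections in Proposition \ref{prop:stable}(i). Let $n_i$ be their ranks. Let $i_*$ be the last index with $\alpha_i\le1$, or $0$ if there is none. Then
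\[
\vartheta(\Lambda)\le C^r\prod_{i\le i_*}\alpha_i^{-n_i}=C^r\det(BGB^T)^{-1/2},
\]
where the columns of $G^{1/2}B^T$ form a basis of $\Lambda_{i_*}$. Substitution in \eqref{eq:theta} completes the proof.
\end{proof}

\subsection{Hardness at a single frequency}

Formula \eqref{eq:lat} involves a search for a dense sublattice. We show that the difficulty is intrinsic, under the standard learning with errors (LWE) assumption. By \cite{Regev}, an algorithm violating it would give an efficient quantum algorithm for approximating worst-case lattice problems within polynomial factors.

\begin{assumption}\label{ass:lwe}
Fix any integer $\alpha\ge2$, and let $q$ be the least prime with $q\ge n^\alpha$. Draw a uniform secret $s\in\bZ_q^n$. Consider samples $(u,\langle u,s\rangle+e\bmod q)$, where $u\in\bZ_q^n$ is uniform and $e$ is a rounded $\mathcal N(0,n)$ variable. No randomized algorithm running in time polynomial in $n$ distinguishes such samples from uniform ones with non-negligible advantage.
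\end{assumption}

\begin{thm}\label{thm:hard}
Suppose Assumption \ref{ass:lwe} holds, and fix $\rho\in(0,1)$. No randomized polynomial-time algorithm finds, with probability at least $2/3$ on every instance, a set $\hat S$ of $r$ sensors with
\[
\Psi(\hat S,\one)\ge\rho\max_{|S|=r}\Psi(S,\one).
\]
Nor can such an algorithm estimate $\Psi(S,\one)$ within a factor $1/\rho$. This holds even if all $a_j=1$ and $\Sigma/(4\pi^2)$ has integer entries bounded by a polynomial in $d$. It also holds for $\Psi_\kappa$, with $\kappa$ polynomial in $d$.
\end{thm}

\begin{proof}
Fix $\alpha$, and let $n$ be large. Set $N=\alpha n$, $r=n^2$ and $d=r^3$. For vectors $g_1,\dots,g_d\in\{0,\dots,q-1\}^N$, define
\[
\tau_j=2\pi\langle g_j,\zeta\rangle,\qquad \zeta\sim\mathcal N(0,\mathbf I_N).
\]
Call $g_j$ \emph{uniform} if it is drawn uniformly. Call it \emph{lossy} if $g_j=\Theta^Tu_j+e_j\bmod q$. Here $\Theta\in\bZ_q^{n\times N}$ is a common uniform matrix, $u_j\in\bZ_q^n$ is uniform, and $e_j$ has independent LWE errors as entries. A hybrid argument over the columns of $\Theta$ shows that lossy vectors are indistinguishable from uniform ones. With probability $1-o(1)$, all errors are at most $n$ in absolute value.

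\emph{Lossy sensors give little information.} Suppose this error bound holds and $S$ consists of $r$ lossy sensors. Write $q\zeta=p+f$ with $p\in\bZ^N$ and $f\in[0,1)^N$, and let $Z=\Theta p\bmod q$. Modulo one,
\[
\langle g_j,\zeta\rangle\equiv\langle u_j,Z\rangle/q+W_j,\qquad W_j=\langle e_j,p/q\rangle+\langle g_j/q,f\rangle .
\]
The vector $W=(W_j)_{j\in S}$ lies in a fixed subspace of dimension at most $2N$. Since $\E|p/q|^2\le4N$, we have $\E|W|^2\le10rn^2N^2=10\alpha^2n^6$. Given $Z$, the signal is a $1$-Lipschitz function of $2\pi W$. Proposition \ref{prop:info}(a),(c) and $q\le2n^\alpha$ yield
\begin{equation}\label{eq:lossy}
\Psi(S,\one)\le n\log q+N\log(1+400\alpha^2n^6)\le8N\log n .
\end{equation}

\emph{Uniform sensors give much information.} Let $S^*$ consist of $r$ uniform sensors. For $t\in\bR^N$ and uniform $g$, put $\phi(t)=\E_g\exp(-\frac12\sin^2\pi\langle g,t\rangle)$. Proposition \ref{prop:info}(d) gives
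\[
\E e^{-\Psi(S^*,\one)}\le\E\,\phi(\zeta-\zeta')^r .
\]
Suppose some $t_i$ is at distance at least $1/q$ from $\bZ$. Summing a geometric series gives $|\E_ge^{2\pi i\langle g,t\rangle}|\le\frac12$, so $\E_g\sin^2\pi\langle g,t\rangle\ge\frac14$. As $e^{-x/2}\le1-x/3$ on $[0,1]$, it follows that $\phi(t)\le11/12$.

The density of $\mathcal N(0,2)$ modulo one is at most $3/2$. So all coordinates of $\zeta-\zeta'$ are within $1/q$ of $\bZ$ with probability at most $(3/q)^N$. Hence $\E e^{-\Psi(S^*,\one)}\le(3/q)^N+(11/12)^r\le2(3/q)^N$. By Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:uniform}
\Psi(S^*,\one)\ge N\log(q/4)\ge(\alpha-1)N\log n .
\end{equation}
If $\alpha>1+8/\rho^2$, an estimator within a factor $1/\rho$ would distinguish \eqref{eq:lossy} from \eqref{eq:uniform}, contrary to the assumption.

\emph{The informative sensors cannot be found.} Choose a uniformly random $r$-subset $S^*$ of the candidates. Make its sensors uniform and all others lossy. If the others were uniform too, the output $\hat S$ of an algorithm would be independent of $S^*$, and would meet it with probability at most $r^2/d=o(1)$. A distinguisher can choose $S^*$ itself, place its challenge samples outside $S^*$, and test this event. Therefore $\hat S\cap S^*=\emptyset$ with probability $1-o(1)$ on the actual instance as well. By \eqref{eq:lossy} and \eqref{eq:uniform}, the approximation ratio is then at most $8/(\alpha-1)<\rho$.

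\emph{Realization by the Helmholtz equation.} Take $\eta_j=(1,0,0)$ and $x_j=(\frac32,\frac j{2d},0)$. Let $\psi_j$ be a scaled copy of a fixed smooth bump, with radius $1/(4d)$, center $(0,\frac j{2d},0)$, and unit integral along the $j$th ray. The Gaussian field $m=\sum_j\tau_j\psi_j$ has the required line integrals. For $\delta=\frac14$, its size $\nu$ in Theorem \ref{thm:helm} is polynomial in $n$. A polynomial $\kappa\ge\nu^4$ then makes the right side of \eqref{eq:transfer} at most one. This changes \eqref{eq:lossy} and \eqref{eq:uniform} by factors $1+o(1)$.
\end{proof}

\section{Randomized frequencies}
\label{sec:random}

In this section we fix a relative bandwidth $b\in(0,\frac12]$. The symbol $\E_\omega$ denotes expectation over independent frequencies $\omega_j$, each uniform on $[1-b,1]$. The frequencies are known to the experimenter once drawn. We show that they reduce the EIG to the criterion \eqref{eq:cut}, and we use this to solve the design problem.

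\subsection{Expected information gain}

We start with one sensor. Define
\[
\gamma_j=\tfrac12\log(1+a_j^2b^2/12),\qquad \beta_j(t)=\E_\omega\exp\Big(-\frac{a_j^2}2\sin^2\frac{\omega_jt}2\Big).
\]
Thus $\beta_j(t)$ is the average factor that sensor $j$ contributes to Proposition \ref{prop:info}(d) when two values of $\tau_j$ differ by $t$.

\begin{prop}\label{prop:one}
For all real $t$, we have $\beta_j(t)\le\max\{e^{-\gamma_j},\,e^{-a_j^2t^2/(4\pi^2)}\}$.
\end{prop}

\begin{proof}
If $|t|\le\pi$, then $\sin^2(\omega_jt/2)\ge\sin^2(t/4)\ge t^2/(2\pi^2)$, which gives the second term.

If $|t|>\pi$, then $\omega_jt$ is uniform on an interval longer than $b\pi$. Its reduction $\phi\in[-\pi,\pi)$ therefore has density at most $1/(b\pi)$. Among such densities, the mean of $e^{-a_j^2\phi^2/(2\pi^2)}$ is largest for the uniform density on $[-b\pi/2,b\pi/2]$. Using $\sin^2(\phi/2)\ge\phi^2/\pi^2$ and $e^{-x}\le(1+2x/3)^{-3/2}$, we get
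\[
\beta_j(t)\le\int_0^1e^{-a_j^2b^2u^2/8}\,du\le\int_0^1\Big(1+\frac{a_j^2b^2u^2}{12}\Big)^{-3/2}du=e^{-\gamma_j}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:cut}
Let the covariance $\Sigma$ and the amplitudes $a_j>0$ be arbitrary, and let $|S|=r$. For every choice of frequencies,
\begin{equation}\label{eq:upper}
\Psi(S,\omega)\le\Pcut(S).
\end{equation}
For random frequencies,
\begin{equation}\label{eq:lower}
\E_\omega\Psi(S,\omega)\ge-\log\E_\omega e^{-\Psi(S,\omega)}\ge\max\Big\{\Pcut(S)-r\log\frac{14}b,\ \frac{b^2}{240}\,\Pcut(S)\Big\}.
\end{equation}
\end{thm}

The first lower bound is useful when the sensors are individually informative. The second also covers many weak or nearly redundant sensors.

\begin{proof}
Fix $T\subset S$. The signal on $S\setminus T$ is a $1$-Lipschitz function of the Gaussian vector $(a_j\tau_j)_{j\in S\setminus T}$. Proposition \ref{prop:info}(a),(c),(e) gives $\Psi(S,\omega)\le L(S\setminus T)+c(T)$, which is \eqref{eq:upper}. The first inequality in \eqref{eq:lower} is Jensen's.

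For the rest, let $X_j=a_j\tau_j/\pi$, so that $X$ has covariance $K=H/\pi^2$. Let $X'$ be an independent copy, and put $J_j=e^{-(X_j-X_j')^2/4}$. Propositions \ref{prop:info}(d) and \ref{prop:one}, with the independence of the frequencies, give
\begin{equation}\label{eq:product}
\E_\omega e^{-\Psi(S,\omega)}\le\E\prod_{j\in S}\max\{e^{-\gamma_j},J_j\}.
\end{equation}
Define
\[
\Gamma=\min_{T\subset S}\Big\{\tfrac12\logdet(\mathbf I+K_{S\setminus T})+\sum_{j\in T}\gamma_j\Big\}.
\]
For $0<\sigma\le1$ and $x\ge0$, the number $\log(1+\sigma x)$ is at least both $\log(1+x)+\log\sigma$ and $\sigma\log(1+x)$. We apply this with $\sigma=b^2/48\le\pi^{-2}$ to the numbers $4a_j^2$ and to the eigenvalues of $H_{S\setminus T}$. The result is
\begin{equation}\label{eq:Gamma}
\Gamma\ge\Pcut(S)-r\log\frac7b,\qquad \Gamma\ge\frac{b^2}{48}\Pcut(S).
\end{equation}

\emph{Additive bound.} Bound each maximum in \eqref{eq:product} by a sum and expand. Since $\E\prod_{j\in A}J_j=\det(\mathbf I+K_A)^{-1/2}$, each of the $2^r$ terms is at most $e^{-\Gamma}$. With \eqref{eq:Gamma}, this gives the first term in \eqref{eq:lower}.

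\emph{Multiplicative bound.} Here we must avoid the factor $2^r$. Put $q_j=1-e^{-\gamma_j}$, so that $q_j\le\min\{1,\gamma_j\}$. The weighted arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:mix}
\max\{e^{-\gamma_j},J_j\}\le1-q_j+q_jJ_j^{1/q_j}.
\end{equation}
For $R\subset S$, let
\[
f(R)=-\log\E\prod_{j\in R}J_j^{1/q_j}=\tfrac12\logdet\big(\mathbf I+\diag(q_j^{-1})_{j\in R}\,K_R\big).
\]
This is the EIG of a linear experiment that observes each $X_j$, $j\in R$, with noise variance $q_j$. For $j\in S\setminus R$, let $v_j(R)$ be the posterior variance of $X_j$ in this experiment. Then
\[
f(R\cup\{j\})-f(R)=\tfrac12\log(1+v_j(R)/q_j).
\]

Let $R_t\subset S$ contain each $j$ independently with probability $1-e^{-t\gamma_j}$, and put $u(t)=-\log\E e^{-f(R_t)}$. Then $u(0)=0$. By \eqref{eq:product} and \eqref{eq:mix}, we have $\E_\omega e^{-\Psi}\le e^{-u(1)}$. Write $\langle\cdot\rangle_t$ for expectation over $R=R_t$, reweighted in proportion to $e^{-f(R)}$. Each missing element $j$ enters $R_t$ at rate $\gamma_j$, so
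\begin{equation}\label{eq:ode}
u'(t)=\Big\langle\sum_{j\in S\setminus R}\gamma_j\Big(1-\frac1{\sqrt{1+v_j(R)/q_j}}\Big)\Big\rangle_t\ge\frac14\Big\langle\sum_{j\in S\setminus R}\gamma_j\min\Big\{1,\frac{v_j(R)}{q_j}\Big\}\Big\rangle_t .
\end{equation}
The inequality holds because $1-(1+x)^{-1/2}$ is concave and increasing, and exceeds $\frac14$ at $x=1$.

For a given $R$, take $T=\{j\in S\setminus R:v_j(R)>q_j\}$. The quantity $\frac12\logdet(\mathbf I+K_{S\setminus T})$ is the EIG from observing $X_{S\setminus T}$ with unit noise. Lowering the noise variances on $R$ to $q_j$ can only increase it. The chain rule and Proposition \ref{prop:info}(a) then give
\[
\Gamma\le f(R)+\sum_{j\in S\setminus(R\cup T)}\frac{v_j(R)}2+\sum_{j\in T}\gamma_j\le f(R)+\sum_{j\in S\setminus R}\gamma_j\min\Big\{1,\frac{v_j(R)}{q_j}\Big\},
\]
where we used $q_j\le\gamma_j$. Jensen's inequality gives $\langle f\rangle_t\le\log\langle e^f\rangle_t=u(t)$. Hence \eqref{eq:ode} implies $u'\ge(\Gamma-u)/4$, and
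\[
u(1)\ge(1-e^{-1/4})\Gamma\ge\Gamma/5 .
\]
With \eqref{eq:Gamma}, this gives the second term in \eqref{eq:lower}.
\end{proof}

The theorem identifies the error of the Laplace criterion. Up to $r\log(14/b)$, it is
\begin{equation}\label{eq:gap}
L(S)-\Pcut(S)=\max_{T\subset S}\big\{L(S)-L(S\setminus T)-c(T)\big\}.
\end{equation}
At this accuracy, the criterion fails exactly when it credits some group of sensors, given all the others, with more information than their phases can carry. The vanishing of \eqref{eq:gap} has the form of the Slepian--Wolf condition \cite{SW}.

\subsection{Greedy algorithm}

The next property is an instance of a classical construction for polymatroids \cite{Edmonds}.

\begin{prop}\label{prop:submod}
The function $\Pcut$ is nondecreasing and submodular, and $\Pcut(\emptyset)=0$.
\end{prop}

\begin{proof}
Write $\Pcut(S)=\min_{A\subset S}\{L(A)+c(S)-c(A)\}$, and recall that $L$ is nondecreasing and submodular. Let $A$ and $A'$ be minimizers for $S$ and $S'$. Using $A\cup A'$ for $S\cup S'$ and $A\cap A'$ for $S\cap S'$ proves submodularity. If $S\subset S'$, using $A'\cap S$ for $S$ proves monotonicity.
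\end{proof}

\begin{algorithm}[ht]
\caption{A greedy algorithm with randomized frequencies}
\label{alg:greedy}
\begin{algorithmic}[1]
\STATE {\bfseries Input}: the matrix $H$ in \eqref{eq:laplace}, amplitudes $a_j$, budget $r$, bandwidth $b$.
\STATE $\hat S\leftarrow\emptyset$.
\FOR{$t=1,\dots,r$}
\STATE $j^*\leftarrow\argmax_{j\notin\hat S}\Pcut(\hat S\cup\{j\})$, evaluating \eqref{eq:cut} by submodular minimization.
\STATE $\hat S\leftarrow\hat S\cup\{j^*\}$.
\ENDFOR
\STATE Draw $\omega_j$, $j\in\hat S$, independently and uniformly from $[1-b,1]$.
\STATE {\bfseries Output}: the design $(\hat S,\omega)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:design}
The output of Algorithm \ref{alg:greedy} satisfies
\begin{equation}\label{eq:design}
\E_\omega\Psi(\hat S,\omega)\ge\max\Big\{\Big(1-\frac1e\Big)\OPT-r\log\frac{14}b,\ \frac{b^2}{380}\,\OPT\Big\}.
\end{equation}
For every $t>0$, with probability at least $1-e^{-t}$, the value $\Psi(\hat S,\omega)$ is at least the right side minus $t$. Under the hypothesis of Theorem \ref{thm:helm}, both statements hold for $\Psi_\kappa$ and $\OPT_\kappa$ after subtracting $2r\epsilon_\kappa$.
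\end{thm}

\begin{proof}
Greedy maximization of a nondecreasing submodular function that vanishes on $\emptyset$ attains the fraction $1-1/e$ of its maximum over $r$-sets \cite{NWF}. By Proposition \ref{prop:submod} and \eqref{eq:upper},
\[
\Pcut(\hat S)\ge(1-1/e)\max_{|S|=r}\Pcut(S)\ge(1-1/e)\OPT .
\]
Now apply \eqref{eq:lower}. The probability bound is Markov's inequality for $e^{-\Psi}$. For the Helmholtz data, apply Theorem \ref{thm:helm} to both the output and the optimum.
\end{proof}

The benchmark $\OPT$ includes all single-frequency designs. So the algorithm is competitive with the designs that Theorem \ref{thm:hard} shows to be hard to find. Any improving swaps in the manner of \cite{WCG}, applied to $\Pcut$ before the frequencies are drawn, preserve the guarantee.

\subsection{General priors and travel times}

Random frequencies remain nearly optimal when $\tau$ is not Gaussian. This covers the observation model in \eqref{eq:phase} with an arbitrary prior and a nonlinear travel-time map, although the resulting formula need not be easy to compute.

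\begin{thm}\label{thm:general}
Let $\tau$ have any distribution, and let $|S|=r$. Put $Q_j=\lfloor a_j\tau_j\rfloor$. For $A\subset S$, let $p_A(\tau)$ be the prior probability of the realized value of $Q_A$, and define
\[
\Pgen(S)=\E\min_{T\subset S}\{c(T)-\log p_{S\setminus T}(\tau)\}.
\]
Then
\[
\Pgen(S)-r\log\frac{105}b\le\E_\omega\Psi(S,\omega)\le\sup_\omega\Psi(S,\omega)\le\Pgen(S)+r .
\]
\end{thm}

\begin{proof}
Let $T=T(\tau)$ attain the minimum, and put $Z=(T,Q_{S\setminus T})$. The weights $2^{-r}p_{S\setminus T}$ sum to at most one over the values of $Z$. So the entropy of $Z$ is at most $r\log2-\E\log p_{S\setminus T}$. Given $Z$, a sensor in $T$ contributes at most $c_j$. The signal of any other sensor lies in a known disk of radius $\frac12$, and contributes at most $\frac18$. Proposition \ref{prop:info}(a) gives the upper bound.

For the lower bound, let $k_A(\tau)=\E_{\tau'}\exp(-\sum_{j\in A}a_j^2(\tau_j-\tau_j')^2/(4\pi^2))$. We use the first inequality of Proposition \ref{prop:info}(d), Jensen's inequality in $\omega$, Proposition \ref{prop:one}, and $\gamma_j\ge c_j-\log(7/b)$. They give
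\[
\E_\omega\Psi\ge-\E\log\sum_{T\subset S}e^{-\sum_{j\in T}\gamma_j}\,k_{S\setminus T}\ge\Pgen(S)-r\log\frac7b-\log\sum_{A\subset S}\E\frac{k_A}{p_A}.
\]
The mean of $k_A/p_A$ is at most the sum, over the cells of $Q_A$, of the supremum of $k_A$ on each cell. For every real $t'$,
\[
\sum_{n\in\bZ}\ \sup_{n\le t\le n+1}e^{-(t-t')^2/(4\pi^2)}\le2+2\pi^{3/2}<14 .
\]
Hence $\E(k_A/p_A)\le14^{|A|}$, and the sum over $A$ is at most $15^r$.
\end{proof}

\subsection{Computation and complexity}

Algorithm \ref{alg:greedy} keeps the offline--online structure of \cite{WCG}. The offline stage forms $H$. Its entries are double line integrals of the prior covariance, so no Helmholtz solve is needed. One may replace $H$ by its best rank-$s$ approximation. By \cite[Theorem 3.3]{WCG}, this lowers every value of $L$ by at most $\frac12\sum_{i>s}\log(1+\lambda_i)$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $H$. The same bound then holds for $\Pcut$.

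The online stage evaluates $\Pcut$ at most $rd$ times. Each evaluation minimizes the submodular function $A\mapsto L(A)-c(A)$ on at most $r$ elements. This takes polynomial time to any prescribed number of digits \cite{GLS}, using determinants of order at most $r$. The online cost is independent of the parameter dimension, and no posterior mode is computed. Table \ref{tab:summary} compares the two settings.

\begin{table}[ht]
\caption{The EIG and the complexity of design in the phase model, for fixed bandwidth $b$.}
\label{tab:summary}
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
frequencies & EIG up to $O(r)$ & constant-factor design\\
\hline
one common frequency & minimum over sublattices \eqref{eq:lat} & hard under LWE\\
\hline
independent and random & minimum over subsets \eqref{eq:cut} & polynomial time\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Examples}
\label{sec:examples}

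We illustrate the results with three analytic examples. All sensors have the same amplitude $a\ge1$.

\subsection{A poor Laplace-optimal design}

Take two independent groups of $r$ candidates, and write $c=\frac12\log(1+4a^2)$. The first group observes one highly uncertain travel time, so its block of $H$ is $h\one\one^T$, with $\frac12\log(1+h)\ge rc$. The second group has block $15\,\mathbf I$. Let $r$ and $a$ be large.

Each sensor in the second group adds $\log4$ to $L$. In the first group, every sensor after the first adds less than $\frac12\log2$. So the maximizer of $L$ uses exactly one sensor from the first group. By \eqref{eq:upper}, its true EIG is at most $c+(r-1)\log4$ at any frequencies.

The whole first group has $\Pcut=rc$. With $b=\frac12$, its expected EIG is at least $r(c-\log28)$. The ratio of the two values tends to zero as $r,a\to\infty$. The sensors that the Laplace criterion discards as redundant are the ones that resolve the number of cycles.

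\subsection{Dependence on rational relations}

Take two sensors at the same frequency with $\tau_2=(p/q)\tau_1$, where $p$ and $q$ are coprime positive integers. If the variance of $\tau_1$ is large enough, only $B=(p,-q)$ and the empty matrix compete in \eqref{eq:lat}. Hence
\[
\Psi=\log a+\log\min\{a,\sqrt{p^2+q^2}\}+O(1).
\]
A small change in the ratio $p/q$ can nearly double the EIG while hardly changing $L$.

\subsection{Validity beyond half a cycle}

Suppose the sensors in $S$ can be ordered so that each $\tau_j$ has conditional variance at most $4$, given the earlier phases observed without wrapping and with noise variance $a^{-2}$. A random walk with unit step variance is an example, and its prior variances are unbounded. Submodularity gives $L(S)-L(S\setminus T)\le c(T)$ for every $T$, so $\Pcut(S)=L(S)$.

The Laplace criterion is accurate here even at a single frequency. Let $G=UU^T$ be the Cholesky factorization in this order, so that $U_{jj}^2\le5$. By unimodular row operations, we may assume that the rows of $B$ have their last nonzero entries in distinct columns. Let $A$ be the set of these columns. The corresponding minor of $BU$ is triangular, and the Cauchy--Binet formula gives
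\[
\det(BGB^T)\ge\prod_{j\in A}U_{jj}^2\ge5^{-r}\det G .
\]
Theorem \ref{thm:lattice} yields $\Psi(S,\one)=L(S)+O(r)$. Large prior phase uncertainty alone therefore does not invalidate the Laplace criterion.

\section{Conclusion}
\label{sec:conclusion}

We have determined the EIG of high-frequency wave measurements under cycle skipping, up to a constant per sensor. At a single frequency it is a lattice quantity, and constant-factor design is hard under LWE. With random frequencies it becomes a capped version of the Laplace log-determinant, and a greedy algorithm is near-optimal for the true EIG.

The results address the Helmholtz question of \cite{WCG} for smooth media of weak contrast and receivers of finite range. They do not cover caustics or multiple scattering. The constants are not optimized, the multiplicative one is conservative, and we have run no numerical experiments. Three problems remain open: (i) a formula for fields with several interfering arrivals, (ii) the complexity of design when all sensors share a few frequencies, and (iii) the sharp constants in Theorem \ref{thm:cut}.

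\end{document}
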